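# Maximum Likelihood Estimation in Log-Linear Models: When Can Sampling Constraints Be Ignored?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper takes up a remark in the supplementary material to Fienberg and Rinaldo (2012), which we call FRS. If a table is sampled under linear constraints, its likelihood involves a sum over all the tables that satisfy them. FRS point out a shortcut: fit the model as if the counts were independent Poisson variables, and keep only the estimable parameters. The shortcut returns the true maximum likelihood estimate (MLE) whenever the constrained statistic is a *cut*. Under product multinomial sampling, it returns the true fitted means as well. We ask whether it is exact in any other case, and we determine all the sampling schemes for which it is.

Let $\mathcal I$ be a finite set of cells and $(U\ V)$ a design matrix of full column rank, with rows $(u_i,v_i)\in\mathbb R^q\times\mathbb Z^r$, $r\ge1$. Its range is the log-linear subspace $\mathcal M$, and the range of $V$ is the sampling subspace $\mathcal N$. After a change of basis, the $v_i$ generate $\mathbb Z^r$. We assume throughout that $\mathcal M$ contains the constants. Under Poisson sampling, the counts $n_i$ are independent with means
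$$m_i=c_i\exp(u_i^\top\beta+v_i^\top\gamma),$$
where the $c_i>0$ are known. We write $M$ for the set of these mean vectors.

The constrained scheme conditions on $V^\top n=b$, and the conditional laws are parametrized by $\beta$. Thus $V^\top n$ is a cut, meaning that the marginal and conditional laws vary independently, exactly when the set of laws of $V^\top n$ obtained by varying $\gamma$ is the same for all $\beta$. The Poisson profile log-likelihood and the conditional log-likelihood are
$$\ell^P(\beta)=\beta^\top U^\top n+\sup_\gamma\Big\{\gamma^\top b-\sum_i m_i\Big\},\qquad \ell^C(\beta)=\beta^\top U^\top n-\log\sum_{k\in\mathbb N^{\mathcal I}:\,V^\top k=b}\ \prod_i\frac{(c_ie^{u_i^\top\beta})^{k_i}}{k_i!}.$$
Both are concave, with gradients $U^\top(n-m^P)$ and $U^\top(n-m^C)$. Here $m^C(\beta,b)=\mathbb E_\beta[n\mid V^\top n=b]$. The vector $m^P(\beta,b)$ is the extended MLE of $m$ for fixed $\beta$, that is, the unique solution of $V^\top m=b$ in the closure of the set of means with that $\beta$. We denote the Poisson MLEs by $\tilde\beta$ and $\tilde m$, and the conditional MLE by $\hat\beta$.

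The answer has two parts, which lead to the test in Table 1.

1. **Natural parameters (section 3).** The Poisson estimate $\tilde\beta$ is the conditional MLE for all positive tables *if and only if* $V^\top n$ is a cut. There is no intermediate case. Either the two likelihoods are proportional for every table, or, at almost every parameter value, the two estimates differ by exact order $1/N$ in samples of size $N$.

2. **Cell mean values (section 4).** The Poisson fit also returns the conditional cell means if and only if, in addition, the model for the stratum totals can be built from a single cell by an operation that we call doubling. This identifies the log-linear models with integer design whose extended MLE is unbiased, and shows that the MLE is exactly unbiased once its leading bias term vanishes.

Section 5 gives both conditions in graphical form for hierarchical models. Our statements concern the whole vector $\beta$ and all values of $b$. For a single value of $b$, accidental agreement is possible (example 3.5).

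**Table 1:** Pseudo-code for deciding whether the constraints can be ignored. The vector $\kappa$ is defined in (1) and the weights $W_v$ in (4). Both conditions are analytic identities, so in exact arithmetic the output is correct with probability one.

```
Input: U, V and c
draw (β, γ) from a density and compute m
if v ↦ log W_v(β) − log W_v(0) is not linear on the nonzero rows v of V
    return "the Poisson fit is not exact"
else if κ(m) ≠ 0
    return "exact for β, but not for the cell means"
else
    return "exact for β and for the cell means"
end
```

### Cuts, Saddlepoints and Unbiased Estimation

The agreement of Poisson and product multinomial estimates goes back to Birch (1963); see also Haberman (1974) and Baker (1994). That a cut suffices follows from Barndorff-Nielsen (1978). We know of no earlier converse. The closest result is due to Barndorff-Nielsen and Koudou (1995): a component of a natural exponential family is a cut if and only if its covariance matrix is a function of its own mean. Our main step shows that, in log-linear models, this matrix can be replaced by its determinant. The determinant enters through the classical saddlepoint correction (Barndorff-Nielsen and Cox, 1979; Levin, 1990).

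As for the cell means, Mano (2025, theorem 2.9) shows that, among graphical models, the MLE equals the minimum variance unbiased estimator exactly for the decomposable ones. We treat arbitrary integer designs and offsets, and assume only that the leading bias term vanishes.

Two of our devices have known sources. Lemma 3.2 adapts to algebraic functions the idea behind the Horn uniformization of Kapranov (1991) and Huh (2014). The differential operators in lemma 4.2 come from box spline theory (Dahmen and Micchelli, 1985).

## 2 Comparison of the Poisson and Conditional Fits

We first derive the saddlepoint correction in the form that we need. For a positive vector $m$, put $D=\operatorname{diag}(m)$ and
$$H=V^\top DV,\qquad J=\det H,\qquad h_i=m_i\,v_i^\top H^{-1}v_i,\qquad \kappa(m)=-\tfrac12\big(h-DVH^{-1}V^\top h\big).\tag{1}$$
The matrix $H$ is the covariance of $V^\top n$ under Poisson sampling. Rescaling $m$ does not change $\kappa$.

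**Lemma 2.1.** *Let $p_N\to p>0$, and suppose that $b_N=NV^\top p_N\in\mathbb Z^r$. If $n$ has independent Poisson entries with mean $Np_N$, then*
$$\mathbb E[n\mid V^\top n=b_N]-Np_N\longrightarrow\kappa(p).$$

*Proof.* Write $m=Np_N$, $b=b_N$ and
$$R(\omega)=\sum_jm_j(1-\cos\omega^\top v_j),\qquad Q(\omega)=\sum_jm_j(\omega^\top v_j-\sin\omega^\top v_j).$$
For $v\in\mathbb Z^r$, Fourier inversion gives
$$\mathbb P(V^\top n=b-v)=(2\pi)^{-r}\int_{[-\pi,\pi]^r}e^{-R}\cos(\omega^\top v-Q)\,d\omega .$$
Since $\mathbb E[n_i;\,V^\top n=b]=m_i\,\mathbb P(V^\top n=b-v_i)$, we obtain
$$\mathbb E[n_i\mid V^\top n=b]-m_i=p_{N,i}\,\frac{\int e^{-R}\,N\{(\cos\omega^\top v_i-1)\cos Q+\sin(\omega^\top v_i)\sin Q\}\,d\omega}{\int e^{-R}\cos Q\,d\omega}.$$

Substitute $\omega=z/\sqrt N$. Because the $v_j$ generate $\mathbb Z^r$, there are constants $C_1,C_2>0$ such that $R\ge C_1|z|^2$ and $\sqrt N|Q|\le C_2|z|^3$ on the domain of integration. Moreover, $R\to z^\top Hz/2$, with $H$ evaluated at $p$, and $\sqrt NQ\to\frac16\sum_jp_j(z^\top v_j)^3$. By dominated convergence, the denominator is eventually positive and the expression tends to
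$$p_i\,\mathbb E\Big[-\tfrac12(Z^\top v_i)^2+\tfrac16(Z^\top v_i)\sum_jp_j(Z^\top v_j)^3\Big],$$
where $Z$ is centered Gaussian with covariance $H^{-1}$. This is $\kappa_i(p)$, because $\mathbb E[(Z^\top v_i)(Z^\top v_j)^3]=3(v_i^\top H^{-1}v_j)(v_j^\top H^{-1}v_j)$. ■

**Proposition 2.2.** *Let $n_N$ be tables with $(U\ V)^\top n_N/N\to(U\ V)^\top p$, where $p\in M$. Then both estimates exist for large $N$, and*
$$N(\hat\beta-\tilde\beta)\longrightarrow-\Sigma^{-1}U^\top\kappa(p),$$
*where the positive definite matrix $\Sigma=U^\top DU-U^\top DVH^{-1}V^\top DU$ is evaluated at $p$.*

*Proof.* The map $m\mapsto(U\ V)^\top m$ is a homeomorphism from $M$ onto the interior of the marginal cone, and $M$ is closed under rescaling. Hence $\tilde m$ exists for large $N$, and $\tilde m/N\to p$. By the implicit function theorem,
$$m^P(\tilde\beta+\xi/N,\,V^\top n_N)-\tilde m\longrightarrow D(U-VH^{-1}V^\top DU)\,\xi,$$
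uniformly for bounded $\xi$. Lemma 2.1 then gives $\nabla\ell^C(\tilde\beta+\xi/N)\to-\Sigma\xi-U^\top\kappa(p)$, with the same uniformity. The concave functions $N\{\ell^C(\tilde\beta+\xi/N)-\ell^C(\tilde\beta)\}$ therefore converge locally uniformly to a strictly concave quadratic, and their maximizers converge to its maximizer. ■

**Example 2.3.** Fix both margins of a $2\times2$ table and let $\beta$ be the log odds ratio. The limit in proposition 2.2 is
$$\frac{(p_{11}p_{22})^{-1}-(p_{12}p_{21})^{-1}}{\sum_{i,j}p_{ij}^{-1}}.$$
For the table with rows $(3,1)$ and $(1,3)$, this predicts $\hat\beta-\tilde\beta\approx-1/3$. The actual difference is $\log 6.41-\log9\approx-0.34$. ■

We will use two expressions for $\kappa$ as a derivative. Take $\beta$ and $t=V^\top m$ as coordinates on $M$, and note that $d\log J=h^\top d\log m$. For fixed $t$ we have $d\log m=(U-VH^{-1}V^\top DU)\,d\beta$, so
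$$\nabla_\beta\log J=-2\,U^\top\kappa.\tag{2}$$
For fixed $\beta$ we have $d\log m=VH^{-1}dt$. Writing $\partial_v=\sum_jv(j)\,\partial/\partial t_j$ for the derivative in the direction $v$, we get
$$\partial_{v_i}\log(m_i/J)=-2\kappa_i/m_i.\tag{3}$$

## 3 Estimation of the Natural Parameters

Let $\mathcal V$ be the set of distinct rows of $V$, and let $\mathcal V_*=\mathcal V\setminus\{0\}$. The cells with a common row $v$ form a *stratum*, of weight
$$W_v(\beta)=\sum_{i:\,v_i=v}c_ie^{u_i^\top\beta}.\tag{4}$$
We set $W_0=0$ if $V$ has no zero row.

**Lemma 3.1.** *The statistic $V^\top n$ is a cut if and only if there is a map $\phi:\mathbb R^q\to\mathbb R^r$ such that*
$$W_v(\beta)=W_v(0)\,e^{v^\top\phi(\beta)}\qquad\text{for all }\beta\text{ and all }v\in\mathcal V_*.\tag{5}$$

*Proof.* The cumulant generating function of $V^\top n$ is $z\mapsto\sum_{v\in\mathcal V_*}W_v(\beta)e^{v^\top\gamma}(e^{v^\top z}-1)$. Its law therefore determines, and is determined by, the vector $(W_v(\beta)e^{v^\top\gamma})_{v\in\mathcal V_*}$. The set of these vectors, as $\gamma$ varies, is the same for all $\beta$ exactly when (5) holds. ■

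### 3.1 Rigidity of the Determinant

By (2), the leading term of $\hat\beta-\tilde\beta$ vanishes identically when $J$ depends on $t$ alone. To deduce (5) from this one scalar identity, we regard $x=e^\gamma$ as an algebraic function of $t$. We show that the identity prevents the singularities of this function from moving with $\beta$. The derivative of $\gamma$ with respect to $\beta$ then has no poles, and so it does not depend on $t$.

Let $k\supseteq\mathbb C$ be a field, let the $w_v\in k$ be nonzero, and let $K=k(x_1,\dots,x_r)$. In $K$, define
$$y_v=w_vx^v,\qquad t=\sum_{v\in\mathcal V_*}y_v\,v,\qquad H=\sum_{v\in\mathcal V_*}y_v\,vv^\top,\qquad J=\det H.$$
For $w_v=W_v(\beta)$ and $x=e^\gamma$, these are the $t$, $H$ and $J$ of section 2. In particular, $J\ne0$ in both of our applications.

The matrix $H$ is the Jacobian of $t$ with respect to $\log x$. Hence $t_1,\dots,t_r$ are algebraically independent, $K$ is a finite extension of $k(t)$, and every derivation of $k(t)$ extends uniquely to $K$. For a derivation $\partial$, we write $\partial\log x=(\partial x_j/x_j)_j$.

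A *finite place* is a valuation $\nu$ of $K$ that extends the order of vanishing along an irreducible polynomial $\varpi\in k[t]$. We say that $\nu$ lies above $\varpi$. An *infinite place* is a valuation that extends $-\deg$. We write $\nu(x)=(\nu(x_j))_j\in\mathbb Q^r$, and $g\equiv g'$ if $\nu(g-g')>0$. The two facts about places that we need are proved in the appendix.

**Lemma 3.2.** *Let $\nu$ be a finite place above $\varpi$. If $a=\nu(x)\ne0$, then $\varpi$ is a scalar multiple of $a^\top t$.*

*Proof.* Choose $\partial=\partial/\partial t_j$ with $\partial\varpi\ne0$. Its degree is smaller than that of $\varpi$, so $\nu(\partial\varpi)=0$. Let $F=\sum_vy_v$. Then $\partial F=t^\top\partial\log x$, and lemma A.1(ii) gives
$$\varpi\,\partial F\equiv(a^\top t)\,\partial\varpi,\qquad \varpi\,\partial F/F\equiv\nu(F)\,\partial\varpi.$$
The first relation shows that $\nu(\varpi\,\partial F)\ge0$, so the second rules out $\nu(F)<0$. Whether $\nu(F)=0$ or $\nu(F)>0$, the second relation now gives $\varpi\,\partial F\equiv0$. By the first, $\varpi$ divides $a^\top t$. ■

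**Proposition 3.3.** *If $U^\top\kappa=0$ on $M$, then $V^\top n$ is a cut.*

*Proof.* Fix $\beta$. Let $k$ be the field of meromorphic functions of $s\in\mathbb C$, and take $w_v=W_v(s\beta)$. Let $\delta$ be the derivation of $K$ that equals $d/ds$ on $k$ and annihilates $t_1,\dots,t_r$. With $\xi=\delta\log x$, the equation $\delta t=0$ reads
$$\sum_{v\in\mathcal V_*}(\delta w_v)\,x^v\,v+H\xi=0.\tag{6}$$
At real $s$ and positive $x$, the operator $\delta$ is differentiation in the direction $\beta$ with $t$ held fixed. By (2), $\delta J$ vanishes at all these points. Since $J\,\delta J$ is a Laurent polynomial in $x$ with entire coefficients, $\delta J=0$ in $K$.

We claim that $\nu(\xi_j)\ge0$ for every $j$ and every place $\nu$. Note that $\delta$ acts on $k[t]$ by differentiating coefficients. There are three cases.

1. *The place is infinite.* The derivation $\delta$ does not raise degrees, and it annihilates the uniformizer $1/t_1$. Lemma A.1(i) gives the claim.

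2. *The place lies above $\varpi$, and $\varpi$ divides $\delta\varpi$.* Lemma A.1(i) applies again.

3. *The place lies above $\varpi$, and $\varpi$ does not divide $\delta\varpi$.* Lemma A.1(ii) gives $0=\varpi\,\delta J/J\equiv\nu(J)\,\delta\varpi$, so $\nu(J)=0$. Also $\nu(x)=0$. Otherwise lemma 3.2 would give $\varpi=c\,a^\top t$ with $c\in k$ and $a\in\mathbb Q^r$, and then $\delta\varpi=(\delta c/c)\,\varpi$. Thus all monomials $x^v$ and all entries of $H^{-1}$ have nonnegative valuation, and the claim follows from (6).

By lemma A.2, $\xi\in k^r$. Equation (6) can be written as $\sum_v(\delta w_v+w_v\,v^\top\xi)\,x^v\,v=0$, and distinct monomials are linearly independent over $k$. Therefore
$$\frac{d}{ds}\log W_v(s\beta)=-v^\top\xi(s),\qquad v\in\mathcal V_*.$$
As $\mathcal V_*$ spans $\mathbb R^r$, the function $\xi$ is real and continuous on the real line. Integration gives (5) with $\phi(\beta)=-\int_0^1\xi(s)\,ds$. ■

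### 3.2 Necessity of Cuts

**Theorem 3.4.** *The following are equivalent.*

*(a) The statistic $V^\top n$ is a cut.*

*(b) For every table, $\ell^P-\ell^C$ does not depend on $\beta$.*

*(c) For every positive table, $\tilde\beta$ maximizes $\ell^C$.*

*(d) Under Poisson sampling with any parameters $(\beta,\gamma)$, the profile score $\nabla\ell^P(\beta)$ has mean zero.*

*(e) Under Poisson sampling, $\det\operatorname{Cov}(V^\top n)$ is a function of $\mathbb E[V^\top n]$ alone.*

*If they fail, then, for all $p\in M$ outside a closed null set, $N(\hat\beta-\tilde\beta)$ has a finite nonzero limit along every sequence of tables with $n_N/N\to p$.*

*Proof.* Assume (a), and use (5). Replace $\gamma$ by $\gamma-\phi(\beta)$ in $\ell^P$, and group the terms in $\ell^C$ by their stratum totals. Up to additive constants, both functions become
$$\beta^\top U^\top n-b^\top\phi(\beta)-W_0(\beta).\tag{7}$$
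This proves (b). The conditional score has mean zero, so (b) implies (d).

Under (d), for each $\beta$, the function $U^\top\{m^C(\beta,b)-m^P(\beta,b)\}$ of $b=V^\top n$ has mean zero for all $\gamma$. It vanishes, because $V^\top n$ is complete for fixed $\beta$. The two scores then agree, which gives (c).

Assume (c). Let $n$ be a positive table with Poisson fit $p$. Proposition 2.2, applied to the tables $Nn$, shows that $U^\top\kappa(p)=0$. The positive multiples of such fits are dense in $M$, so $U^\top\kappa=0$ on $M$. By (2), this is equivalent to (e), and by proposition 3.3 it implies (a).

Finally, if the conditions fail, then $U^\top\kappa$ is a nonzero real analytic function of $(\beta,\gamma)$. Its zero set is closed and null, and proposition 2.2 gives the last assertion. ■

**Remarks.**

1. Statement (b) includes tables with sampling zeros, so it also covers extended maximum likelihood estimation.

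2. Let $n_v$ be the total count in stratum $v$. Up to a constant, (7) equals $\beta^\top U^\top n-\sum_{v\in\mathcal V_*}n_v\log W_v(\beta)-W_0(\beta)$. This is the log-likelihood obtained by fixing the totals of the nonzero strata. The shortcut is therefore exact only when the constrained likelihood is itself a product multinomial likelihood, times a Poisson factor for any unconstrained cells.

3. Suppose that many tables share $\beta$, while each has its own $\gamma$. Statement (d) says that the likelihood equation for $\beta$ is free of the incidental parameter bias of Neyman and Scott (1948). Poisson regression with one multiplicative effect per unit is known to have this property (see Lancaster, 2002). Theorem 3.4 identifies all the integer designs of unit effects that have it. For instance, if $q\ge1$ and the rows of $V$ are distinct and nonzero, as with unit-specific linear trends, then (5) fails for every choice of covariates.

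The next example shows why the totals $b$ must be allowed to vary.

**Example 3.5.** Take six cells with $c_i=1$. Two have row $v_i=(1,0,0)$, with $u_i=0$ and $u_i=1$. Two have rows $(1,\pm1,0)$ and $u_i=0$, and two have rows $(1,0,\pm1)$ and $u_i=1$. For $b=(1,0,0)$, both log-likelihoods equal $\beta\,U^\top n-\log(1+e^\beta)$ up to constants. Yet (5) fails, because $W_{(1,0,0)}^2/(W_{(1,1,0)}W_{(1,-1,0)})$ depends on $\beta$. ■

## 4 Estimation of the Cell Mean Values

We now ask when $m^C(\tilde\beta,b)=\tilde m$. This identity makes the conditional score vanish at $\tilde\beta$. It says, therefore, that one Poisson fit delivers both the conditional MLE and its cell means.

Consider a log-linear subspace on a finite set of cells, and let $S$ be a nonempty set of cells whose indicator belongs to it. To *double* $S$, replace each cell of $S$ by a left and a right copy. The new subspace is spanned by the old functions, taking equal values on the two copies, and by the indicator of the left copies. A *doubling model* is a subspace obtained from the constants on a single cell by finitely many doublings.

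Doubling is a simple case of the toric fiber product of Sullivant (2007), and the resulting models are staged tree models (see Duarte et al., 2021). They need not be hierarchical. An example is the $2\times2$ independence model together with a fifth, unrestricted cell.

**Lemma 4.1.** *In a doubling model under Poisson sampling, the extended MLE of the cell means is unbiased.*

*Proof.* This is clear for one cell. After a doubling of $S$, merging the copies gives a Poisson table from the old model, with means $\mu_j$ and extended MLE $\hat\mu_j$. The copies of $j\in S$ have means $\alpha\mu_j$ and $(1-\alpha)\mu_j$, where $\alpha\in(0,1)$ is a free parameter common to all $j$.

Let $n_S$ be the total count in $S$ and $n_L$ the total count in the left copies. The likelihood equations give $\hat\mu_jn_L/n_S$ as the estimate for the left copy of $j$. If $n_S=0$, then $\hat\mu_j=0$ and the estimate is zero. Given the merged table, $n_L$ is binomial with parameters $n_S$ and $\alpha$. By induction, the estimate has mean $\alpha\,\mathbb E\hat\mu_j=\alpha\mu_j$. The right copies are treated in the same way, and the estimates outside $S$ are unchanged. ■

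### 4.1 A Product Formula

In the next two lemmas we use the notation of section 3.1, with $k=\mathbb C$ and $w_v>0$. We identify $\mathcal N$ with the space of linear forms, viewed as functions on $\mathcal V_*$. We assume that some form $\lambda_0$ equals $1$ on $\mathcal V_*$, and that
$$\partial_v(y_v/J)=0\qquad\text{for all }v\in\mathcal V_*.\tag{8}$$

Let $\Lambda$ be the finite set of nonzero linear forms taking only the values $0$ and $1$ on $\mathcal V_*$. These forms are integer valued on $\mathbb Z^r$, and no two are proportional. For $\lambda\in\Lambda$, put
$$F_\lambda=\lambda(t)=\sum_{v:\,\lambda(v)=1}y_v.$$

**Lemma 4.2.** *There are integers $\epsilon_\lambda$ and nonzero constants $C_z$ such that*
$$x^z=C_z\prod_{\lambda\in\Lambda}F_\lambda^{\,\epsilon_\lambda\lambda(z)}\qquad\text{for all }z\in\mathbb Z^r.\tag{9}$$

*Proof.* We first show that $J\in\mathbb C(t)$. Choose nonzero linear forms $\rho_1,\dots,\rho_d$ such that each nonspanning subset of $\mathcal V_*$ is annihilated by one of them. Put $P=\prod_j\rho_j(t)$. For each $j$,
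$$\frac PJ=\frac{P}{\rho_j(t)}\sum_{v:\,\rho_j(v)\ne0}\rho_j(v)\,\frac{y_v}J.$$
By (8), $\partial_v^{\,d}$ annihilates the term indexed by $v$. The derivations commute, so $P/J$ is annihilated by each operator $\prod_{v:\,\rho_j(v)\neq0}\partial_v^{\,d}$.

The symbols of these operators have no common zero $\zeta\in\mathbb C^r\setminus\{0\}$. Indeed, some $\rho_j$ annihilates $\{v\in\mathcal V_*:v^\top\zeta=0\}$, and the corresponding symbol is nonzero at $\zeta$. By the Nullstellensatz, all derivatives of $P/J$ of sufficiently high order vanish. Only constants are annihilated by every $\partial/\partial t_j$, so $P/J\in\mathbb C[t]$.

Let $\epsilon_\lambda$ be the order of the rational function $J$ along $\lambda(t)$. Consider a finite place $\nu$ above $\varpi$, with $a=\nu(x)$. By (8) and lemma A.1(ii),
$$a^\top v=\nu(J)\qquad\text{whenever }\partial_v\varpi\ne0,$$
and $\partial_v\varpi\neq0$ for at least one $v$. If $a=0$, it follows that $\nu(J)=0$. If $a\ne0$, lemma 3.2 lets us take $\varpi=a^\top t$. Every nonzero value of $a^\top v$ then equals $\nu(J)$, so $a=\nu(J)\lambda=\epsilon_\lambda\lambda$ for some $\lambda\in\Lambda$. In both cases,
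$$\nu(x)=\sum_{\lambda\in\Lambda}\epsilon_\lambda\,\nu(F_\lambda)\,\lambda.$$

Thus $g=x^z/\prod_\lambda F_\lambda^{\epsilon_\lambda\lambda(z)}$ has valuation zero at every finite place. By lemma A.2, applied to $g$ and $1/g$, its minimal polynomial $X^n+g_1X^{n-1}+\dots+g_n$ has coefficients in $\mathbb C[t]$, and $g_n$ is a nonzero constant. The substitution $x^z\mapsto\tau^{\lambda_0(z)}x^z$ multiplies $t$ by $\tau$ and $g$ by a fixed power $\tau^l$. Hence $g_j$ is homogeneous of degree $jl$. Taking $j=n$ gives $l=0$. All the $g_j$ are therefore constant, and so is $g$. ■

### 4.2 Recovering the Doublings

**Lemma 4.3.** *The space $\mathcal N$ is a doubling model on $\mathcal V_*$, and it contains the function $v\mapsto\log w_v$.*

*Proof.* We work in the unique factorization domain $\mathbb C[x^{\pm1}]$, whose units are the monomials. For a nonzero element $g$ and a linear form $\lambda$, let $\operatorname{wd}_\lambda g$ be the maximum minus the minimum of $\lambda$ on the exponents of $g$. Let $\operatorname{in}_\lambda g$ be the sum of the terms attaining the maximum, and let $\dim g$ be the dimension of the Newton polytope. On products, $\operatorname{wd}_\lambda$ is additive and $\operatorname{in}_\lambda$ is multiplicative. A divisor of $g$ has dimension at most $\dim g$.

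By (9), no nonzero $z\in\mathbb Z^r$ is annihilated by all of $\Lambda$. Every nonunit therefore has width at least $1$ for some $\lambda\in\Lambda$. A nonempty sum of distinct $y_v$ has width at most $1$ for all $\lambda\in\Lambda$, so it is squarefree.

For $\sigma\in\Lambda$ and an irreducible $f$, we have
$$\sum_{\lambda\le\sigma}\epsilon_\lambda\lambda=\sigma,\qquad\qquad\sum_{\lambda:\ f\mid F_\lambda}\epsilon_\lambda\lambda=0,\tag{10}$$
where $\lambda\le\sigma$ is meant pointwise on $\mathcal V_*$. The first identity follows from (9) by comparing the lowest $\sigma$-degrees of the two sides, and the second by comparing multiplicities of $f$.

We construct subspaces $\mathcal N_1\subset\dots\subset\mathcal N_r=\mathcal N$, where $\mathcal N_j$ has dimension $j$ and is spanned by elements of $\Lambda$. The *blocks* of $\mathcal N_j$ are the classes of points of $\mathcal V_*$ that it does not separate. Let $G_v$ be the sum of the $y_{v'}$ over the block of $v$. We maintain two properties:

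1. $\mathcal N_j$ is a doubling model on its blocks;
2. for every $x>0$, the function $v\mapsto\log G_v(x)$ belongs to $\mathcal N_j$.

Both hold for $\mathcal N_1=\mathbb R\lambda_0$. Suppose that they hold for some $j<r$. If all blocks were singletons, property 2 would put every linear form in $\mathcal N_j$. So some $G_v$ is a nonunit. Among the irreducible factors of all the $G_v$, choose $f$ of largest dimension, and let $\sigma(v)\in\{0,1\}$ be its multiplicity in $G_v$.

If an integer vector $(z_v)$ is orthogonal to $\mathcal N_j$, then $\prod_vG_v^{z_v}=1$ by property 2, and so $\sum_vz_v\sigma(v)=0$. Since $\mathcal N_j$ is a rational subspace, $\sigma\in\mathcal N_j\cap\Lambda$.

We claim that, for $\lambda\in\Lambda$,
$$f\mid F_\lambda\quad\Longleftrightarrow\quad\lambda\le\sigma\ \text{ and }\ \operatorname{wd}_\lambda f=0.\tag{11}$$
As a factor of some $G_v$, the polynomial $f$ is homogeneous for the grading defined by $\mathcal N_j$. It therefore divides $F_\lambda$ exactly when it divides all the homogeneous components of $F_\lambda$. These are the polynomials $\operatorname{in}_\lambda G_v$ with $\lambda(v)=1$. If $f$ divides $\operatorname{in}_\lambda G_v$, it divides $\operatorname{in}_\lambda g$ for some irreducible factor $g$ of $G_v$, and
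$$\dim f\le\dim\operatorname{in}_\lambda g\le\dim g\le\dim f.$$
This forces $\operatorname{in}_\lambda g=g$, so $g$ equals $f$ up to a unit. Hence $\sigma(v)=1$ and $\operatorname{wd}_\lambda f=0$. Conversely, these two conditions imply that $f$ divides $\operatorname{in}_\lambda G_v$. This proves (11).

The two sums in (10) differ. By (11), there is then a $\lambda\le\sigma$ with $\operatorname{wd}_\lambda f\ge1$. In particular $\lambda\notin\mathcal N_j$, and we set $\mathcal N_{j+1}=\mathcal N_j+\mathbb R\lambda$.

On a block with $\sigma=0$, the form $\lambda$ vanishes. On a block with $\sigma=1$, it takes both values, and additivity of widths gives $\operatorname{wd}_\lambda(G_v/f)=0$. The part of this block where $\lambda=1$ therefore has sum $\alpha G_v$, where $\alpha=(\operatorname{in}_\lambda f)/f$ does not depend on the block, and $0<\alpha(x)<1$ for $x>0$. Thus $\mathcal N_{j+1}$ is obtained by doubling the blocks with $\sigma=1$. The new block sums $G'_v$ satisfy
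$$\log G'_v=\log G_v+\lambda(v)\log\alpha+\{\sigma(v)-\lambda(v)\}\log(1-\alpha),$$
so property 2 is preserved as well.

For $j=r$ the blocks are singletons. Property 1, and property 2 at $x=(1,\dots,1)$, give the result. ■

**Theorem 4.4.** *The following are equivalent.*

*(a) For every positive table, $m^C(\tilde\beta,b)=\tilde m$.*

*(b) For all $\beta$ and all attainable $b$, $m^C(\beta,b)=m^P(\beta,b)$.*

*(c) $\kappa=0$ on $M$.*

*(d) The space $\mathcal N$ is a doubling model on $\mathcal V_*$, and it contains $v\mapsto\log W_v(\beta)$ for every $\beta$.*

*Proof.* Clearly (b) implies (a). Under (a), lemma 2.1 applied to the multiples of a positive table shows that $\kappa$ vanishes at its Poisson fit. Then (c) follows by density, as in theorem 3.4.

Assume (c). By proposition 3.3, equation (5) holds. Write the vector of ones as $U\beta_0+V\gamma_0$. Then $W_v(\beta_0)=W_v(0)e^{1-v^\top\gamma_0}$, so $v^\top\{\gamma_0+\phi(\beta_0)\}=1$ on $\mathcal V_*$. This provides $\lambda_0$. Now fix $\beta$ and take $w_v=W_v(\beta)$. In a nonzero stratum, $m_i$ is a constant multiple of $y_{v_i}$, so (3) gives (8). Lemma 4.3 yields (d).

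Assume (d) and fix $\beta$. Within each nonzero stratum, both $m^C$ and $m^P$ are proportional to $c_ie^{u_i^\top\beta}$. On the zero stratum, both are equal to it. It remains to compare their totals over the nonzero strata. The observed totals form a Poisson table from the doubling model $\mathcal N$. By lemma 4.1 and the completeness of $V^\top n$, the extended MLE for this table is its conditional expectation given $V^\top n$. This proves (b). ■

The case $q=0$ is a statement about ordinary Poisson sampling.

**Corollary 4.5.** *Consider the model $\log m\in\log c+\mathcal N$, where $V$ has distinct rows and $\mathcal N$ contains the constants. The following are equivalent.*

*(a) The extended MLE of $m$ is unbiased.*

*(b) For every $m$ in the model, the vector $(v_i^\top H^{-1}v_i)_i$ of asymptotic variances of the fitted log-means belongs to $\mathcal N$.*

*(c) The space $\mathcal N$ is a doubling model and contains $\log c$.*

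*Proof.* By completeness, (a) means that $m^P=m^C$. By (1), (b) means that $\kappa=0$. Apply theorem 4.4. ■

## 5 The Case of Hierarchical Models

Consider a complete table in which each variable has at least two levels, and let $c_i=1$. Let $\mathcal M$ be the hierarchical model of a simplicial complex $\Delta$, and suppose that the margins indexed by a subcomplex $\Gamma$ are fixed. Write $B$ for the set of variables appearing in $\Gamma$, and $\Delta_B$ for the complex of faces of $\Delta$ contained in $B$.

The model is *collapsible onto $B$* if the $B$-margin of each of its distributions belongs to the model $\Delta_B$. Asmussen and Edwards (1983) proved that this holds if and only if, for each connected component of the interaction graph with $B$ removed, the set of neighbors of the component is a face of $\Delta$.

**Corollary 5.1.** *The Poisson fit returns the conditional MLE of $\beta$ for every positive table if and only if $\Gamma=\Delta_B$ and $\Delta$ is collapsible onto $B$. It also returns the conditional cell means if and only if, in addition, $\Gamma$ is decomposable.*

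*Proof.* The strata are the cells of the $B$-marginal table, and $W_v(0)$ does not depend on $v$. Thus (5) says that the $B$-margin of every $m\in M$ belongs to the model $\Gamma$. Taking $m$ in the submodel $\Delta_B$ forces $\Gamma=\Delta_B$, and the condition is then collapsibility. Theorem 3.4 gives the first assertion. For the second, by theorem 4.4, we must show that $\Gamma$ defines a doubling model exactly when it is decomposable.

A decomposable complex is built by adding one variable at a time, joined to a single existing face. For each configuration of that face, double the cells having this configuration. Then double the latest left copies repeatedly, until there is one copy for each level of the new variable. This produces the enlarged model, so decomposable models are doubling models.

Conversely, the restriction of a doubling model to a facial set is again a doubling model. Indeed, it inherits the identity $m^C=m^P$ by taking $b$ in the face, and corollary 4.5 applies. Moreover, a doubling model is either saturated or has a relation $v_1+v_2=v_3+v_4$ among the rows of four distinct cells. Such a relation appears as soon as a set of at least two cells is doubled, and it survives later doublings on the right copies.

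If $\Gamma$ is not decomposable, it has a minimal nonface with $l\ge3$ vertices or a chordless cycle $1,\dots,l$ with $l\ge4$. Restrict these variables to two levels and all other variables to one. In the case of the cycle, require also that the variables $3,\dots,l$ agree. The remaining cells form a facial set. On it, the model is the binary model with no $l'$-factor interaction on $l'$ variables, where $l'=l$ in the first case and $l'=3$ in the second. Up to scale, this model has exactly one relation, which involves all $2^{l'}\ge8$ cells. It is therefore not a doubling model. ■

**Example 5.2.** Take the model [12][13][23][34]. If the margins [1] and [2] are fixed, the Poisson estimate differs from the conditional MLE by order $1/N$ at almost every parameter value. If [12], [13] and [23] are fixed, the Poisson fit is exact for the parameters but not for the cell means. If [34] is fixed, it is exact for both. ■

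## Appendix: Derivations and Valuations

The following facts are standard, and we include proofs for completeness.

**Lemma A.1.** *Let $O_0\supset\mathbb Q$ be a discrete valuation ring with uniformizer $\varpi$, and let $K$ be a finite extension of its fraction field. Let $\nu$ extend the valuation to $K$, with $\nu(\varpi)=1$. Let $\partial$ be a derivation of $K$ with $\partial O_0\subset O_0$, and let $g\in K$ be nonzero.*

*(i) If $\partial\varpi\in\varpi O_0$, then $\nu(\partial g/g)\ge0$.*

*(ii) In all cases, $\varpi\,\partial g/g\equiv\nu(g)\,\partial\varpi$.*

*Proof.* Let $e$ be the ramification index. The element $g^*=g^e\varpi^{-e\nu(g)}$ is a unit, and
$$\partial g^*/g^*=e\,\{\partial g/g-\nu(g)\,\partial\varpi/\varpi\}.\tag{12}$$
For a unit $g$, let $P\in O_0[X]$ lift the minimal polynomial of its residue. Then $\nu(P(g))>0$ and $\nu(P'(g))=0$. With $P^\partial$ obtained by differentiating the coefficients,
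$$\partial(P(g))=P'(g)\,\partial g+P^\partial(g).\tag{13}$$

To prove (i), note that the integral closure of $O_0$ in $K$ is a finite $O_0$-module, so $\nu\circ\partial$ is bounded below on it. By the quotient rule, the same holds on its localization, the valuation ring of $\nu$. By (12), $\nu(\partial g/g)$ is bounded below over all $g\ne0$. Suppose that its minimum $\mu$ is negative. By (12) again, it is attained at a unit $g$. The right side of (13) then has valuation $\mu$. Hence $P(g)\neq0$ and $\nu\{\partial(P(g))/P(g)\}<\mu$, a contradiction.

To prove (ii), apply (i) and (13) to the derivation $\varpi\partial$. For a unit $g$, both $\varpi\,\partial(P(g))$ and $\varpi P^\partial(g)$ have positive valuation, so $\varpi\,\partial g\equiv0$. The general case follows from (12). ■

**Lemma A.2.** *In the setting of section 3.1, suppose that $\nu(g)\ge0$ at every finite place. Then the minimal polynomial of $g$ over $k(t)$ has coefficients in $k[t]$. If also $\nu(g)\ge0$ at every infinite place, then $g\in k$.*

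*Proof.* The integral closure of a discrete valuation ring of $k(t)$ in $K$ is the intersection of the valuation rings above it. The minimal polynomial of an element of this closure has its coefficients in the original ring. Under the first hypothesis the coefficients therefore have no denominators, and under the second they also have degree at most zero. In that case $g$ is algebraic over $k$, which is algebraically closed in $k(x_1,\dots,x_r)$. ■
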